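# Nonparametric Regression with Many Unknown Thresholds: Minimax Inference on Their Number

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies tests of the hypothesis that a nonparametric regression has at most $s$ thresholds. Chiou, Chen and Chen (2018) derived a test of $s$ against $s+1$ thresholds for fixed $s$ and known threshold values. Here the values are unknown, $s$ may grow as a power of the sample size $n$, and the null allows arbitrarily short regimes and arbitrarily small jumps. For independent observations, we find the minimax jump size for testing at most $s$ against at least $s+k$ thresholds. The rate is exact up to constants, jointly in $n$, $s$, $k$ and the spacing $1/N$ under the alternative. Not knowing the thresholds leaves the rate unchanged when $s=O(\sqrt N)$, and can cost a power of $N$ otherwise. When $s$, $k$ and $N$ are comparable, thresholds can be counted even though their jumps are too small to be detected one at a time. We also give one statistic that tests $s$ against $s+1$ for all $s$, without a spacing condition, at the optimal $L^2$ distance $n^{-2r/(4r+p)}$, where $r$ is the smoothness and $p$ the number of covariates.

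## 1 Introduction

A threshold regression lets the relation between an outcome and its covariates change when an observed variable crosses certain values. For linear regimes, Chan (1993) and Hansen (2000) develop inference on a threshold value, and Bai and Perron (1998) and Gonzalo and Pitarakis (2002) select the number of regimes. For nonparametric regimes, Su and Xiao (2008) and Mohr and Neumeyer (2020) test whether any change is present.

Chiou, Chen and Chen (2018), hereafter CCC, address the number of nonparametric regimes. Their Theorem 7 adapts the statistic of Aït-Sahalia et al. (2001) to test $s$ against $s+1$ thresholds. It treats $s$ as fixed and the null thresholds as known, and it searches a fixed grid for the extra one. It requires $r>3p/4$ and an undersmoothed bandwidth $h$. The local alternatives in their Theorem 6 have size $n^{-1/2}h^{-p/4}$, which exceeds $n^{-2r/(4r+p)}$ by a power of $n$. We allow unknown and numerous thresholds, weaken the smoothness condition to $r>p/4$, and determine the best possible separation for every excess $k$.

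Two other lines of work are close to ours. In mean-change models, Frick et al. (2014) and Jang and Walther (2024) give lower confidence bounds for the number of changes. Verzelen et al. (2023), Pilliat et al. (2023) and Davis and Walther (2026) give optimal detection conditions. These guarantees concern changes strong enough to be found individually. In the Gaussian vector model, Carpentier and Verzelen (2019) find the minimax rate for testing the number of nonzero means. Their result is the closest to ours: the square-root boundary and the factor $\log^2(1+s/k)$ below both appear there. Carpentier et al. (2021) study a related one-sided problem, and Canonne et al. (2022) test the number of pieces of a histogram at rates optimal up to logarithms.

In our problem the positions of the objects to be counted are unknown. Each object is a smooth function, observed under an unknown design and an unknown error law. We borrow polynomial approximation, pilot estimation and moment matching from Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2019), and random-sign priors from Ingster and Suslina (2003). We add a product of polynomials over resolution levels, which uses the smoothness of the null regimes. We combine it with a multilinear count, which charges each threshold once without locating it.

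Section 2 gives the model and the basic estimators. Section 3 presents the test and its optimality. Section 4 removes the spacing condition when $k=1$, and Section 5 concludes. Proofs are in the Appendix.

## 2 Model, Assumptions, and Local Contrasts

We observe $n$ copies of $(Y,\mathbf X,Q)$, with $\mathbf X\in[0,1]^p$, $Q\in[0,1)$ and

$$Y=m(\mathbf X,Q)+e,\qquad m(\mathbf x,q)=\sum_{j=1}^{s(m)+1}m_j(\mathbf x)\,1\{\gamma_{j-1}\le q<\gamma_j\}.$$

Here $0=\gamma_0<\dots<\gamma_{s(m)+1}=1$ and $m_j\ne m_{j+1}$. With $\|\cdot\|$ the Lebesgue $L^2$ norm, the jump and the spacing of the $j$th threshold are

$$\Delta_j=\|m_{j+1}-m_j\|,\qquad \ell_j=\min(\gamma_j-\gamma_{j-1},\ \gamma_{j+1}-\gamma_j).$$

Let $\mathcal H(r,L)$ be the usual Hölder ball. Its members have derivatives of orders $0,\dots,\lceil r\rceil-1$ bounded by $L$, and those of top order are $(r-\lceil r\rceil+1)$-Hölder with constant $L$.

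### 2.1 Assumptions

The constants $r>p/4$ and $L\ge2$ are given.

**Assumption 1.**

- 1-1. The observations are independent and identically distributed.
- 1-2. $(\mathbf X,Q)$ has a density $f$ with $1/L\le f\le L$.
- 1-3. $\mathrm E(e\mid\mathbf X,Q)=0$ and $\mathrm E(|e|^3\mid\mathbf X,Q)\le L$.

**Assumption 2.**

- 2-1. $m_j\in\mathcal H(r,L)$ for every $j$.
- 2-2. $f(\cdot,q)\in\mathcal H(r,L)$ for every $q$.

**Assumption 3.** The integers $s\ge0$, $k\ge1$ and $N$ satisfy $4(s+k)\le N\le n^a$, where $a$ is fixed and

$$0<a<\frac{4r(4r-p)}{16r^2+p^2}.$$

The density and the error law are unknown. The covariates may depend on $Q$, and the errors may be heteroskedastic. Assumption 1-1 is stronger than the mixing condition stated by CCC, while Assumption 1-3 asks for three moments instead of four. For $p=1$ and $r=2$, Assumption 3 permits any $a<56/65$. Throughout,

$$\theta=\frac{4r}{4r+p},\qquad n_0=\frac nN,\qquad \psi(x)=(x/n_0)^\theta .$$

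### 2.2 Local Contrast Estimators

Cut $[0,1)$ into $M=5N$ equal half-open *cells* $I_1,\dots,I_M$. For $2\le i\le M-1$, *window* $i$ is $I_{i-1}\cup I_i\cup I_{i+1}$. A window is *clean* if its interior contains no threshold.

Let $\mathcal P$ be the polynomials in $\mathbf x$ of degree less than $r$, and let $J=\dim\mathcal P$. Fix disjoint cubes $O_1,\dots,O_J\subset[0,1]^p$ such that interpolation in $\mathcal P$ at one point from each cube has uniformly bounded Lagrange polynomials. Small neighborhoods of an interior unisolvent set have this property.

Let $b$ be the smallest power of $1/2$ with $n_0b^p\ge\log^2n$, and cut $[0,1]^p$ into *small cubes* of side $b$. A *box* is the product of a cell and the rescaled copy of some $O_j$ in a small cube. Put

$$T=\big\lfloor n_0b^p\min_j|O_j|/(60L)\big\rfloor\asymp\log^2n .$$

Each box has expected count at least $12T$. By Chernoff's inequality, for large $n$ all boxes contain at least $6T$ observations with probability at least $1-1/n$. If this fails, we do not reject.

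The $t$th observations in the boxes over a cell define a piecewise polynomial, by interpolation of their responses on each small cube. Each cell thus gives $6T$ functions, and we assign half to each of the two windows in which it is an outer cell. Subtracting those of $I_{i-1}$ from those of $I_{i+1}$ gives the *contrasts* $V_{i,1},\dots,V_{i,3T}$. Given the box memberships, all contrasts are independent. Write $\delta_i=\mathrm EV_{i,1}$.

Let $F(\phi)=\sum_jF^{(j)}[\phi,\dots,\phi]$ be a polynomial of degree at most $T$ in finitely many coordinates of $\phi\in L^2$, with $F^{(j)}$ symmetric and $j$-linear. An unbiased estimator of $F(\delta_i)$ is

$$\mathbb U_i(F)=\sum_j\binom Tj^{-1}\sum_{t_1<\dots<t_j\le T}F^{(j)}[V_{i,t_1},\dots,V_{i,t_j}].$$

### 2.3 Bandwidths and the Pilot Statistic

Given an even integer $d\ge2$, put $\psi_d=\psi(\sqrt d)$ and $\rho=C_0\psi_d$, where $C_0$ is a large constant. Let $h$ be the largest power of $1/2$ with $h^{2r}\le\psi_d$. Let $\Pi_l$ be the orthogonal projection onto functions that belong to $\mathcal P$ on each dyadic cube of side $h2^{-l}$. With $\Pi_{-1}=0$, define

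$$\Gamma_l(\phi)=\|(\Pi_l-\Pi_{l-1})\phi\|^2,\qquad l\ge0 .$$

Compute the last $2T$ contrasts with the responses clipped at $\pm\psi_d^{-1/3}$, and let $V_i'$ and $V_i''$ be the averages of the two groups of $T$. The pilot estimator of $\Gamma_0(\delta_i)$ is

$$Z_i=\langle\Pi_0V_i',\Pi_0V_i''\rangle .$$

## 3 Testing the Number of Thresholds

### 3.1 The Hypotheses and the Critical Jump Size

We test

$$H_0:\ s(m)\le s\qquad\text{against}\qquad H_1(\kappa):\ \#\{j:\ \ell_j\ge1/N,\ \Delta_j\ge\kappa\}\ge s+k .$$

The alternative may contain any number of further thresholds. The *risk* of a test is the sum of its largest type I and type II error probabilities over all laws satisfying Assumptions 1 and 2.

With $\nu=\sqrt N$, set

$$S=s+\nu,\qquad A=\log(1+S/k),\qquad B=1+\log(S/\nu).$$

The critical jump size is given by

$$\boxed{\ \kappa_*^2=\psi\Big(1\wedge\frac\nu k\Big)+\frac{A(1+A)}{(A+B)^2}\,\psi\big(\sqrt{A+B}\big).\ }\tag{1}$$

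If $s=O(\sqrt N)$, then $B\asymp1$. Treating $k\le\sqrt N$ and $k>\sqrt N$ separately shows that $\kappa_*^2$ is then of order

$$\kappa_0^2=\psi\Big(\sqrt{\log(1+N/k^2)}\Big).$$

### 3.2 The Test Statistics

Fix a small constant $\epsilon\le1/2$ and large constants $C_1\ge7$ and $C_2$. Let $d$ be the smallest even integer with $d\ge C_1(A+B)$. There are two cases.

- Case I, $A\ge\epsilon B$: put $w=0$ and $u=1$.
- Case II, $A<\epsilon B$: put $w=\lceil A\rceil$ and $u=\max(1,\epsilon B/w)$.

In both cases $wu\le1+\epsilon B$, and hence $3wu\le d$.

For odd $j\ge3$, define the Fejér polynomial $R_j$ by $R_j(\sin^2t)=\{\sin(jt)/(j\sin t)\}^2$. Let $\bar l$ be the smallest integer $l\ge0$ with $2^{lr}\ge u$. Let $j_l$ be the smallest odd integer not below $\max(3,u2^{-lr})$, and let $\rho_l=2\rho\,4^{-lr}$. Define

$$P=\prod_{l=0}^{\bar l}R_{j_l}(\Gamma_l/\rho_l)^w,\qquad F_z=\begin{cases}P,&z\le\rho,\\ (1-\Gamma_0/z)^d,&z>\rho.\end{cases}$$

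Set $g_i=\mathbb U_i(F_{Z_i})$ and $g_0=g_1=1$. The mean of $g_i$ lies in $[0,1]$, is nearly one in a clean window, and is small when $\delta_i$ is large. The count statistic is

$$\mathcal C(g)=\sum_{i=2}^{M-1}(1-g_i)\,g_{i-1}\,g_{i-2}.$$

A second statistic collects the fine resolutions. Let $l^*$ be the smallest $l\ge\bar l$ with $\psi_d4^{-lr}\le\kappa_*^2$, and put

$$H(\phi)=\|(\Pi_{l^*}-\Pi_{\bar l})\phi\|^2,\qquad \hat H=\sum_i\mathbb U_i(H).$$

With $\tau=\min(k/8,S/\epsilon)$, the test rejects if $\mathcal C(g)>s+\tau$. In Case II it also rejects if $\hat H>C_2(s+k)\kappa_*^2$.

### 3.3 Size, Power, and Optimality

In the theorems, $\alpha\in(0,1)$ is arbitrary. The constants, and the sample size from which the statements hold, depend only on $(\alpha,a,p,r,L)$.

**Theorem 1.** *Under Assumptions 1–3, the tuning constants and $C_*$ can be chosen so that the following hold for large $n$.*

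*a) The test has risk at most $\alpha$ whenever $\kappa\ge C_*\kappa_*$.*

*b) Suppose instead that $s$ threshold values are known. The null says that there are no others, and the alternative has at least $k$ others with $\ell_j\ge1/N$ and $\Delta_j\ge\kappa$. Then risk $\alpha$ is attainable whenever $\kappa\ge C_*\kappa_0$.* □

**Theorem 2.** *Under Assumption 3, there is $c_*>0$ such that, for large $n$, every test of $H_0$ against $H_1(c_*\kappa_*)$ has risk at least $1-\alpha$. This remains true if the design is uniform, the errors are standard normal, and all regimes under both hypotheses have length at least $1/N$.* □

Thus (1) is the minimax rate, including its logarithmic factors. Table 1 lists the main cases.

**Table 1.** Critical jump sizes, with $\kappa_1^2=(N\sqrt{\log N}/n)^\theta$ and $c_1>0$ fixed.

| Range | Order of $\kappa_*^2$ |
|---|---|
| $k=1$, any $s$ | $\kappa_1^2$ |
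| $s\le\sqrt N$, any $k$ | $\kappa_0^2$ |
| $s\ge N^{1/2+c_1}$, $k\le s$ | $\kappa_1^2\,\log^2(1+s/k)/\log^2N$ |
| $s\ge N^{1/2+c_1}$, $k\ge s$ | $\{N^{3/2}/(kn)\}^\theta+\kappa_1^2\,s/(k\log^2N)$ |

When $s=O(\sqrt N)$, the known-threshold rate $\kappa_0$ is attained without that knowledge. When $s\asymp k\asymp N$, the ratio $\kappa_*/\kappa_0$ is of order $N^{\theta/4}(\log N)^{\theta/4-1}$. No method of estimating the null thresholds can then recover the power available with known ones.

In the latter case, $\kappa_*\asymp\kappa_1/\log N$, so $\kappa_*^2=o(\psi(1))$ as $N\to\infty$. By Lemma 6 below, no test can uniformly detect a single regime of length $1/N$ with such a jump, even at a known position. The number of thresholds can nevertheless be tested.

### 3.4 Unknown Spacing and Unknown Excess

The test above uses $N$ and $k$. To dispense with them, run it for all powers of two $(N',k')$ with $4(s+k')\le N'\le2n^a$, replacing $\nu$ by $(\log_2N')^3\sqrt{N'}$. Reject if any of these tests rejects.

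**Theorem 3.** *Under Assumptions 1–3 and for large $n$, the combined test has risk at most $\alpha$ whenever $\kappa\ge C\kappa_*\log^3N$. If $k\le N^{1/2-c_1}$ or $s\ge\max(k,N^{1/2+c_1})$, the factor $\log^3N$ can be dropped, with $C$ depending also on $c_1$.* □

## 4 Identifying the Number of Thresholds without a Spacing Condition

For $k=1$, the pilot statistics suffice. For each $N=2^v$ with $2\le N\le2n^\theta$, let $d$ be the smallest even integer not below $2v+\log(20/\alpha)$. Mark the windows with $Z_i>\rho$. Let $\hat s$ be the largest number of pairwise disjoint marked windows over all these scales, and set $\hat s=0$ if some box has too few observations. Counting disjoint significant intervals is a known device; see Jang and Walther (2024).

Let $\mathcal M_s$ be the set of regression functions that satisfy Assumption 2-1 and have at most $s$ thresholds.

**Theorem 4.** *Under Assumptions 1 and 2-1 alone, there are $c,C>0$ such that the following hold for large $n$.*

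*a) For every $m$, with probability at least $1-\alpha/2$,*

$$\#\{j:\ \ell_j\Delta_j^2\ge C^2n^{-\theta}\}\le\hat s\le s(m).$$

*b) For every $s$, rejecting when $\hat s>s$ has risk at most $\alpha$ against the functions with $s+1$ thresholds whose $L^2$ distance from $\mathcal M_s$ is at least $Cn^{-2r/(4r+p)}$.*

*c) If $s\le n^\theta$ and $C$ is replaced by $c$ in b), every test has risk at least $1-\alpha$.* □

Parts b) and c) give the optimal rate for the testing problem of CCC. Part a) shows that $\hat s$ is a lower confidence bound that stays valid when some thresholds are too weak to be estimated.

## 5 Conclusion

We have determined the jump size needed to distinguish at most $s$ from at least $s+k$ thresholds at unknown positions, and the loss caused by not knowing those positions. The results assume independent data and known $r$ and $L$. The critical values come from moment bounds and are conservative, whereas CCC obtain a pivotal limit in their setting. We have not examined finite-sample performance. Dependent data and adaptation to $r$ remain open.

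## Appendix

Constants $c,C$ may change between lines. Unless stated otherwise, they depend only on $(a,p,r,L)$. The sample size is large, by an amount that may depend on all constants. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. In the upper bounds we condition on the box memberships and assume that every box has at least $6T$ observations.

Put $D=h^{-p}$. We always have $n_0\ge n^c$ and $d=O(\log n)$. Since $r>p/4$,

$$b\le h,\qquad d\le n^c\le D\le n,\qquad \sqrt{dD}/n_0\asymp\psi_d\le n^{-c}.\tag{2}$$

The bound on $a$ in Assumption 3 is equivalent to $a/2<(1-a)(2r/p-\theta)$. Under that assumption, therefore,

$$b^{2r}\le n^{-c}\psi(1)/\sqrt N\le n^{-c}\kappa_*^2.\tag{3}$$

The last step uses $k\le N$ and $\psi(x)\ge x\psi(1)$ for $x\le1$.

### Proof of Theorem 1

We need five lemmas. Write $\bar m_i(\mathbf x)=\mathrm E(Y\mid\mathbf X=\mathbf x,Q\in I_i)$.

**Lemma 1.** *Let Assumptions 1 and 2-1 hold.*

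*a) Suppose that Assumption 2-2 holds, or that each of $I_{i-1}$ and $I_{i+1}$ lies in a single regime. Then $\bar m_{i\pm1}\in\mathcal H(r,C)$ and $\|\delta_i-(\bar m_{i+1}-\bar m_{i-1})\|\le Cb^r$.*

*b) $\operatorname{Var}\langle V_{i,t},\phi\rangle\le Cb^p\|\phi\|^2$ for all $\phi$, with or without clipping.*

*c) $\|Z_i-\Gamma_0(\delta_i)\|_{8d}\le C\{\psi_d(\psi_d+\Gamma_0(\delta_i))\}^{1/2}$.*

*Proof.* a) We have $\bar m_i=\int_{I_i}mf\,dq\big/\int_{I_i}f\,dq$. Within one regime this equals $m_j$. Under Assumption 2-2, after division by $|I_i|$, it is a quotient of functions in $\mathcal H(r,C)$ with denominator at least $1/L$. Given its covariate values, an interpolant of the responses has as its mean the interpolant of $\bar m_i$. Interpolation is bounded and reproduces Taylor polynomials, so the error is $O(b^r)$.

b) The restrictions of $V_{i,t}$ to different small cubes are independent, and each has expected squared norm at most $Cb^p$. Apply the Cauchy–Schwarz inequality on each cube and add the variances.

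c) We use the following form of Rosenthal's inequality (Pinelis, 1994, Theorem 4.1). For independent centered $\xi_j$ and $q\ge2$, with an absolute constant $C$,

$$\Big\|\sum_j\xi_j\Big\|_q\le C\sqrt q\,\Big(\sum_j\mathrm E\xi_j^2\Big)^{1/2}+Cq\,\big\|\max_j|\xi_j|\big\|_q.\tag{4}$$

Clipping changes the conditional mean of $Y$ by at most $C\psi_d^{2/3}$. Hence $\mu=\Pi_0\mathrm EV_i'$ satisfies $\|\mu-\Pi_0\delta_i\|\le\sqrt{\psi_d}$. It is therefore enough to show that

$$\big\|Z_i-\|\mu\|^2\big\|_{8d}\le C(\psi_d+\|\mu\|\sqrt{\psi_d}).$$

On each of the $D$ cubes of side $h$, take an orthonormal basis of $\mathcal P$. Its elements are bounded by $C\sqrt D$. Let $\mu_j,\zeta_j',\zeta_j''\in\mathbb R^J$ be the coefficients, on the $j$th cube, of $\mu$, $\Pi_0V_i'-\mu$ and $\Pi_0V_i''-\mu$.

Each coordinate of $\zeta_j'$ is a sum of independent centered terms, indexed by contrasts and small cubes. The total variance is at most $C/n_0\le C\psi_d/\sqrt D$. The terms are bounded by $C\psi_d^{-1/3}\sqrt D/n_0\le C\psi_d^{2/3}$. With $q=\log^2n\ge8d$, (2) and (4) give

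$$\big\||\zeta_j'|\big\|_q\le n^{-c}\sqrt{\psi_d},$$

and the same bound holds for $\zeta_j''$.

Now $Z_i-\|\mu\|^2=\sum_j\xi_j$, where the variables $\xi_j=\mu_j\cdot(\zeta_j'+\zeta_j'')+\zeta_j'\cdot\zeta_j''$ are independent and centered. Since $D^{1/q}\le2$,

$$\sum_j\mathrm E\xi_j^2\le C\Big(\frac{\|\mu\|^2}{n_0}+\frac D{n_0^2}\Big),\qquad \big\|\max_j|\xi_j|\big\|_{8d}\le Cn^{-c}(\psi_d+\|\mu\|\sqrt{\psi_d}).$$

Apply (4) with exponent $8d$, and use $d/n_0\le\sqrt{dD}/n_0\le C\psi_d$. ■

**Lemma 2.** *Let $F$ have degree at most $T/2$. There is $\sigma^2\le C/n_0$, not depending on $F$, such that*

$$\mathrm E\,\mathbb U_i(F)^2\le\mathrm E|F(\delta_i+\zeta)|^2 .$$

*Here $\zeta$ has independent circular complex Gaussian coordinates of variance $\sigma^2$ in an orthonormal basis, and $F$ is extended to complex arguments as a polynomial.*

*Proof.* Expanding each $V_{i,t}$ around $\delta_i$ gives the Hoeffding decomposition

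$$\mathbb U_i(F)=\sum_j\frac1{j!}\binom Tj^{-1}\sum_{t_1<\dots<t_j}\nabla^jF(\delta_i)[V_{i,t_1}-\delta_i,\dots,V_{i,t_j}-\delta_i].$$

Terms with different index sets are orthogonal. By Lemma 1b), each inner term has second moment at most $(Cb^p)^j\|\nabla^jF(\delta_i)\|_{\rm HS}^2$. Also $j!\binom Tj\ge(T/2)^j$. With $\sigma^2=2Cb^p/T$ and multi-indices $\beta$,

$$\mathrm E\,\mathbb U_i(F)^2\le\sum_j\frac{\sigma^{2j}}{j!}\|\nabla^jF(\delta_i)\|_{\rm HS}^2=\sum_\beta\frac{\sigma^{2|\beta|}}{\beta!}\{\partial^\beta F(\delta_i)\}^2 .$$

The monomials $\zeta^\beta$ are orthogonal, with $\mathrm E|\zeta^\beta|^2=\beta!\sigma^{2|\beta|}$ (Bargmann, 1961). By Taylor's formula, the last sum equals $\mathrm E|F(\delta_i+\zeta)|^2$. ■

**Lemma 3.** *For odd $j\ge3$, $R_j$ is nonnegative on $\mathbb R$, and $|R_j(z)|\le\{4(1+|z|)\}^j$ on $\mathbb C$. For $x\in[0,1]$,*

$$1-j^2x\le R_j(x)\le(1+j^2x/10)^{-1}.$$

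*Proof.* The first two claims follow from the identities

$$R_j(z)=\prod_{v=1}^{(j-1)/2}\Big(1-\frac z{\sin^2(v\pi/j)}\Big)^2,\qquad \prod_{v=1}^{j-1}\sin\frac{v\pi}j=\frac j{2^{j-1}} .$$

For the last claim, write $x=\sin^2t$ with $0\le t\le\pi/2$. Then

$$1-R_j(x)=2j^{-2}\sum_{v,v'=1}^j\sin^2\{(v-v')t\}.$$

Since $\sum_{v,v'}(v-v')^2=j^2(j^2-1)/6$ and $|\sin vt|\le|v|\sin t$, this is at most $j^2x$. If $jt\le\pi/2$, it is at least $4(j^2-1)t^2/(3\pi^2)\ge j^2x/10$. If $jt>\pi/2$, then $j^2x\ge9/4$, and $R_j(x)\le1/(j^2x)\le(1+j^2x/10)^{-1}$. ■

By Lemma 1a) and Taylor approximation,

$$\|\delta_i-\Pi_l\delta_i\|^2\le C(\psi_d4^{-lr}+b^{2r}).$$

For $l\le\bar l$ the first term dominates, by (3) and $u=O(\log n)$. Hence, for large $C_0$, every window satisfies

$$\Gamma_l(\delta_i)\le\rho_l\quad(1\le l\le\bar l),\qquad H(\delta_i)\le\rho/u^2.\tag{5}$$

**Lemma 4.** *For large $C_0$, the following hold in every window, with $\Gamma_0=\Gamma_0(\delta_i)$.*

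*a) If $\Gamma_0\le\rho/2$, then $\Pr(Z_i>\rho)\le e^{-d}$. If $\Gamma_0>2\rho$, then $\Pr(Z_i\le\rho)\le e^{-d}$. This part uses only Lemma 1c).*

*b) $\mathrm E[g_i^21\{Z_i>\rho\}]\le e^{-2d}$ and $\mathrm Eg_i^2\le2e^{Cwu}$. If $\Gamma_0>2\rho$, then $\mathrm Eg_i^2\le2e^{-2d}$.*

*c) $\mathrm Eg_i\in[0,1]$. If $\Gamma_0\le2\rho$, then $\mathrm E(g_i\mid Z_i)\in[0,1]$. In a clean window, $\Gamma_0\le\rho/2$ and $1-\mathrm E(g_i\mid Z_i)\le n^{-c}/\sqrt N$.*

*d) If $w\ge1$, then $1-\mathrm Eg_i\ge(1-82e^{-d})(1-\pi_i)$, where*

$$\pi_i=\Big(1+\frac{u^2\|\Pi_{\bar l}\delta_i\|^2}{20\rho}\Big)^{-w}.$$

*Proof.* Drop the index $i$. Put $\omega=\{\rho(\rho+\Gamma_0)\}^{1/2}$, and write $\eta=C/\sqrt{C_0}$, which we may make small.

a) On either event, $|Z-\Gamma_0|\ge\omega/3$. Lemma 1c) gives $\|Z-\Gamma_0\|_{8d}\le\eta\omega$. Both probabilities are thus at most $(3\eta)^{8d}$.

b) The degree of $F_z$ is $O(d)\le T/2$. Apply Lemma 2 conditionally on $Z$, with $\zeta$ independent of $Z$. The variables $\xi_l=\Gamma_l(\delta+\zeta)-\Gamma_l(\delta)$ are independent. Each is a sum of terms $2\delta_v\zeta_v+\zeta_v^2$ over at most $JD2^{lp}$ coordinates $v$, and $\zeta_v^2$ is centered and subexponential. Bernstein's inequality and (2) give

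$$\|\xi_l\|_{8d}\le C\Big(\sqrt{\frac{d\,\Gamma_l(\delta)}{n_0}}+\frac{\sqrt{dD2^{lp}}+d}{n_0}\Big)\le C2^{lp/2}\{\psi_d(\psi_d+\Gamma_l(\delta))\}^{1/2}.\tag{6}$$

So $U=(|\xi_0|+|Z-\Gamma_0|)/\omega$ satisfies $\|U\|_{8d}\le\eta$. Let $z=\max(\rho,Z)$. From $\Gamma_0\le Z+U\omega$ we get $\omega^2\le2z^2+zU\omega$, and hence $\omega\le(2+U)z$.

On $\{Z>\rho\}$, it follows that $|1-\Gamma_0(\delta+\zeta)/Z|\le U(2+U)$. Therefore

$$\mathrm E[g^21\{Z>\rho\}]\le(3\eta)^{2d}\le e^{-2d}.$$

On $\{Z\le\rho\}$, we have $|\Gamma_0(\delta+\zeta)|\le\omega^2/\rho+U\omega\le\rho_0(2+U)^2$. For $1\le l\le\bar l$, (5) and (6) give

$$\big\|1+|\Gamma_l(\delta+\zeta)|/\rho_l\big\|_{8d}\le C2^{l(2r+p/2)}.$$

Moreover, $wj_l\le3wu\le d$ and $j_l\le Cu2^{-lr}$. Lemma 3 and independence now yield

$$\mathrm E\big[|P(\delta+\zeta)|^41\{Z\le\rho\}\big]\le\exp\Big\{Cw\sum_{l\le\bar l}(1+l)j_l\Big\}\le e^{Cwu},$$

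where $C$ does not depend on $C_0$. This proves the second claim. If $\Gamma_0>2\rho$, the Cauchy–Schwarz inequality and the proof of a) give

$$\mathrm E[g^21\{Z\le\rho\}]\le(3\eta)^{4d}e^{Cd}\le e^{-2d}$$

for large $C_0$, which proves the third.

c) We have $\mathrm E(g\mid Z)=F_Z(\delta)\ge0$, because $d$ is even and $R_j\ge0$. If $\Gamma_0>2\rho$, then $\mathrm Eg\le2e^{-d}\le1$ by b).

Suppose $\Gamma_0\le2\rho$. Then $|1-\Gamma_0/Z|\le1$ for $Z>\rho$. By (5), Lemma 3 and $j_l^2/\rho_l\ge u^2/(2\rho)$,

$$P(\delta)\le\prod_{l\le\bar l}\Big(1+\frac{u^2\Gamma_l(\delta)}{20\rho}\Big)^{-w}\le\pi\le1 .$$

In a clean window, $\|\delta\|^2\le Cb^{2r}\le\rho/2$. Lemma 3 and Bernoulli's inequality give $1-F_Z(\delta)\le Cd^2b^{2r}/\rho$. Now use (3).

d) If $\Gamma_0\le\rho/2$, then $1-\mathrm Eg\ge\Pr(Z\le\rho)(1-\pi)$, and a) applies. If $\Gamma_0>\rho/2$, then $1-\pi\ge1/41$, while $\mathrm Eg\le\pi+2e^{-d}$ by b) and the proof of c). ■

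**Lemma 5.** *Let $\mathcal V$ be a set of indices of cells that contain a threshold with $\ell_j\ge1/N$. For a vector $g$ with entries in $[0,1]$, put $W(g)=\sum_{i\text{ clean}}(1-g_i)$. Then*

$$\sum_{i\in\mathcal V}(1-g_i)-W(g)\le\mathcal C(g)\le s(m)+W(g).$$

*Proof.* Both sides of the upper bound are affine in each coordinate, so it suffices to check binary $g$. The indices contributing to $\mathcal C(g)$ then differ by at least three, and their windows are disjoint. Each such window either contains a threshold or contributes one to $W(g)$.

For $i\in\mathcal V$, we have $i\ge6$, and windows $i-2$ and $i-3$ are clean. Terms $i-1$ and $i$ of $\mathcal C(g)$ sum to at least

$$g_{i-2}g_{i-3}(1-g_{i-1}g_i)\ge(1-g_i)-(1-g_{i-2})-(1-g_{i-3}).$$

Elements of $\mathcal V$ differ by at least five, and all other terms are nonnegative. Summing proves the lower bound. ■

We now prove part a). For use in Theorem 3, we allow $\nu=\Lambda\sqrt N$ with $1\le\Lambda\le\log^4n$, both in (1) and in the test. We show that each error probability is at most

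$$\alpha/(4\Lambda)+n^{-c}.\tag{7}$$

Theorem 1a) is the case $\Lambda=1$.

Put $K=s+k$. Since $d\ge C_1+A$,

$$e^{-d}\le e^{-C_1}k/(K+\nu).\tag{8}$$

It suffices to take $\kappa=C_*\kappa_*$. Under the alternative, let $\mathcal V$ index the cells of exactly $K$ thresholds with $\ell_j\ge1/N$ and $\Delta_j\ge\kappa$. For $i\in\mathcal V$, the contrast $\delta_i$ is within $Cb^r$ of the corresponding $m_{j+1}-m_j$. Hence

$$\|\Pi_l\delta_i\|\ge\kappa-C\big(\sqrt{\psi_d}\,2^{-lr}+b^r\big).\tag{9}$$

The constants are chosen in the order $C_0$, then $\epsilon$ and $C_1$, then $C_2$, and finally $C_*$.

**Case I.** Here $P=1$. Since $S/k\ge A\ge\epsilon$, we have $\tau=k/8$. Define

$$\tilde g_i=\begin{cases}\mathrm E(g_i\mid Z_i),&\Gamma_0(\delta_i)\le2\rho,\\ \mathrm Eg_i,&\text{otherwise.}\end{cases}$$

By Lemma 4, $\tilde g_i\in[0,1]$, $\mathrm Eg_i^2\le2$ and $\mathrm E(g_i-\tilde g_i)^2\le2e^{-2d}$. The summands of $\mathcal C(g)-\mathcal C(\tilde g)$ are centered and 2-dependent. By telescoping and independence, each has second moment at most $Ce^{-2d}$. Thus (8) gives

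$$\mathrm E\{\mathcal C(g)-\mathcal C(\tilde g)\}^2\le CNe^{-2d}\le Ce^{-2C_1}k^2/\Lambda^2 .$$

In a clean window, $\tilde g_i=1$ unless $Z_i>\rho$. So Lemma 4a) and c) give

$$\mathrm EW(\tilde g)\le5\sqrt N\,n^{-c}e^{-d}\le n^{-c}k .$$

For large $C_1$, both $|\mathcal C(g)-\mathcal C(\tilde g)|$ and $W(\tilde g)$ are therefore at most $\tau/2$, except with probability (7). On this event, Lemma 5 gives $\mathcal C(g)\le s+\tau$ under the null.

Since $A\ge\epsilon B$, the ratio $\kappa_*^2/\psi_d$ is bounded below in terms of $\epsilon$ and $C_1$. For large $C_*$, (9) gives $\Gamma_0(\delta_i)>2\rho$ on $\mathcal V$. Then $\sum_{\mathcal V}\tilde g_i\le2Ke^{-d}\le k/8$. On the same event, Lemma 5 gives $\mathcal C(g)\ge K-k/4>s+\tau$ under the alternative.

**Case II, fluctuations of the count.** Put $\bar g_i=\mathrm Eg_i$. By independence, $\mathrm E\,\mathcal C(g)=\mathcal C(\bar g)$. By Lemma 4b), 2-dependence and $wu\le1+\epsilon B$,

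$$\operatorname{sd}\mathcal C(g)\le C\nu e^{C\epsilon B}/\Lambda .$$

We also have

$$\nu/S=e^{1-B},\qquad \nu/k=e^{1-B}(e^A-1)\le\epsilon Be^{1-(1-\epsilon)B}.$$

If $(C+1)\epsilon\le1/2$, these relations imply $k\ge\nu$ and $\operatorname{sd}\mathcal C(g)\le C\epsilon\tau/\Lambda$. Fix $\epsilon$ so small that

$$\Pr\{|\mathcal C(g)-\mathcal C(\bar g)|>\tau/2\}\le\alpha/(8\Lambda).$$

Since $\tau\ge\nu/8$, Lemma 4c) gives $W(\bar g)<\tau/2$. By Lemma 5, except with probability $\alpha/(8\Lambda)$, the count accepts under the null and rejects whenever

$$\sum_{i\in\mathcal V}(1-\bar g_i)\ge s+2\tau.\tag{10}$$

**Case II, the second statistic.** From here on, constants may also depend on $C_0$, $\epsilon$ and $C_1$. From (1) and $u\ge\epsilon B/(1+A)$,

$$u^2\kappa_*^2/\rho\ge c\,(A\wedge1).\tag{11}$$

Note also that $A\ge S/(2k)$ when $A\le1$.

Put $x=K\kappa_*^2$ and $\mu_H=\mathrm E\hat H=\sum_iH(\delta_i)$. Under the null, at most $3s$ windows are not clean. Using (3), (5), (11) and $k\kappa_*^2\ge\nu\psi(1)$,

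$$\mu_H\le3s\rho/u^2+CNb^{2r}\le Cx .$$

The rank $D^*$ of $\Pi_{l^*}-\Pi_{\bar l}$ is zero if $l^*=\bar l$, and at most $C\kappa_*^{-p/r}$ otherwise. The first term of (1) gives $\kappa_*^{2+p/(2r)}\ge\nu/(kn_0)$. Hence $\sqrt{ND^*}/n_0\le Cx/\Lambda$ and $1/n_0\le x/\Lambda$. Lemma 2, applied to $H-H(\delta_i)$, shows that under either hypothesis

$$\operatorname{Var}\hat H\le C\Big(\frac{\mu_H}{n_0}+\frac{ND^*}{n_0^2}\Big)\le\frac{C(\mu_Hx+x^2)}\Lambda .$$

Choose $C_2$, and then $C_*$, large. By Chebyshev's inequality, except with probability $\alpha/(8\Lambda)$, this statistic accepts under the null and rejects whenever

$$\mu_H\ge K\kappa^2/16.\tag{12}$$

**Case II, power.** It remains to show that (10) or (12) holds under the alternative. By (3) and (9), $\|\Pi_{l^*}\delta_i\|^2\ge\kappa^2/4$ on $\mathcal V$. Call $i\in\mathcal V$ *coarse* if $\|\Pi_{\bar l}\delta_i\|^2\ge\kappa^2/8$. Every other $i\in\mathcal V$ has $H(\delta_i)\ge\kappa^2/8$.

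Put $y=u^2\kappa^2/(160\rho)$. By (11), $y\ge C'(A\wedge1)$, and we can make $C'\ge120/\epsilon$ by increasing $C_*$. Lemma 4d), (8) and $C_1\ge7$ give, for coarse $i$,

$$1-\bar g_i\ge\Big(1-\frac k{8K}\Big)\{1-(1+y)^{-w}\}.$$

If $y\ge7$, then (5) forces every $i\in\mathcal V$ to be coarse. Since $K/k\le e^A\le e^w$, we have $K8^{-w}\le k/2$. The sum in (10) is thus at least $K-k/8-k/2\ge s+2\tau$.

If $y<7$, then $A<1$, $w=1$ and $y\ge C'S/(2k)$. If at least half of $\mathcal V$ is coarse, the sum in (10) is at least

$$\frac K2\cdot\frac78\cdot\frac y8\ge\frac{C'S}{40}\ge\frac{3S}\epsilon\ge s+2\tau .$$

Otherwise (12) holds. This proves (7), and hence part a).

For part b), set the contrasts to zero in each window whose interior contains a known threshold, and run the test with $s=0$. Those windows have $g_i=1$ and $\mathbb U_i(H)=0$. Under the null, all other windows are clean, so the upper bound of Lemma 5 holds with zero in place of $s(m)$. Under the alternative, the windows $i$, $i-2$ and $i-3$ used for the $k$ extra thresholds are unchanged. The preceding proof therefore applies with $s=0$, for which $\kappa_*\asymp\kappa_0$. ■

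### Proof of Theorem 2

Take a uniform design and independent standard normal errors, which is allowed because $L\ge2$. A *slot* is an interval $[(i-1)/N,i/N)$.

For $(2N)^{-1/2}\le x\le\log n$, put $h_x=1/\lceil\psi(x)^{-1/(2r)}\rceil$. Cut $[0,1]^p$ into cubes of side $h_x$ with lower corners $\mathbf x_j$. Put $\varphi_j=h_x^r\varphi((\cdot-\mathbf x_j)/h_x)$, where $\varphi\ne0$ is smooth and compactly supported in $(0,1)^p$. Scale $\varphi$ so that all signed sums of the $\varphi_j$ belong to $\mathcal H(r,1)$.

Fix a small $\lambda\in(0,1)$. A slot of *intensity* $z\in[0,1]$ has regression function $\lambda\sqrt z\sum_j\omega_j\varphi_j$, with independent random signs $\omega_j$ drawn separately for each slot. Its squared norm is of order $\lambda^2z\psi(x)$. Given the design, let $\mathcal L_z$ be the likelihood ratio of the responses in the slot against pure noise, averaged over the signs. Let $\mathrm E_0$ denote expectation under pure noise.

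**Lemma 6.** *With probability tending to one, the design is such that, in every slot,*

$$\mathrm E_0(\mathcal L_z\mathcal L_{z'})=\sum_{l\ge0}\beta_l(zz')^l,\qquad 0\le\beta_l\le G^l/l!,\qquad G=C\lambda^4x^2 .$$

*Proof.* Let $v_j$ be the sum of $\varphi_j^2$ over the design points in the slot. A Gaussian calculation gives

$$\mathrm E_0(\mathcal L_z\mathcal L_{z'})=\prod_j\cosh\big(\lambda^2v_j\sqrt{zz'}\big).$$

Since $(2l)!\ge2^ll!$, the coefficients of this series in $zz'$ are dominated by those of $\exp(zz'\lambda^4\sum_jv_j^2/2)$.

By (3), $n_0h_x^p\ge n^c$. So, with probability tending to one, every product of a cube and a slot contains at most $2n_0h_x^p$ points. On that event, $\sum_jv_j^2\le Cn_0^2h_x^{4r+p}\le Cx^2$. ■

We use only the $N_1=\lfloor(N-1)/2\rfloor\ge N/4$ even-numbered slots that do not end at one, and set $m=0$ elsewhere. Each nonzero slot creates exactly two thresholds, and all regimes have length at least $1/N$. Recall that $K=s+k\le N/4$.

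**Step 1: the rate $\kappa_0$ is necessary.** Under both hypotheses, set $m=1$ in the first $\lfloor s/2\rfloor$ of these slots. Under the null, the rest are zero.

Put $k_1=\lceil K/2\rceil-\lfloor s/2\rfloor\in[1,k]$. From the remaining slots, form $k_1$ disjoint groups of size

$$N_2=\big\lfloor(N_1-\lfloor s/2\rfloor)/k_1\big\rfloor\ge N/(16k).$$

Under the alternative, choose one slot uniformly in each group and give it intensity one, with $x^2=\log(1+N/k^2)$. There are then at least $K$ thresholds, all with jumps at least $c\lambda\kappa_0$.

For small $\lambda$, concavity gives $e^G-1\le C\lambda^4N/k^2$. By Lemma 6, the second moment of the likelihood ratio is at most

$$\{1+(e^G-1)/N_2\}^{k_1}\le e^{C\lambda^4}.$$

The total variation distance is thus at most $C\lambda^2+o(1)$, and the risk is at least $1-\alpha$ for small $\lambda$.

The first term of (1) is always $O(\kappa_0^2)$. The whole of (1) is $O(\kappa_0^2)$ if $s\le C_3\sqrt N$, for any fixed $C_3$. It remains to obtain the second term when $s>C_3\sqrt N$, where $C_3\ge64$ is large.

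**Step 2: priors with matching moments.** Put

$$s_0=s/2-s^{2/3},\qquad K_0=K/2+K^{2/3},\qquad y=s_0/(K_0-s_0).$$

Then $s/4\le s_0\le N_1/2$, $K_0\le K\le N_1$, and

$$\tfrac1{20}\min(s/k,\ s^{1/3})\le y\le s/k .$$

Since $s\le S\le2s$, it follows that $cA\le\log(1+y)\le A$.

For this step, set $d=\lceil A+B\rceil$ and $\vartheta=\operatorname{arsinh}\sqrt y$. Then $\vartheta\le d$ and $\vartheta^2\asymp A(1+A)$, so

$$z_0:=\tanh^2(\vartheta/d)\asymp\frac{A(1+A)}{(A+B)^2}.$$

Let $\mathsf T(z)$ be the Chebyshev polynomial of degree $d$ evaluated at $(1+z_0-2z)/(1-z_0)$. There are points $z_0<z_1<\dots<z_d=1$ with $\mathsf T(z_j)=(-1)^j$. Also $\mathsf T(0)=\cosh2\vartheta=1+2y$.

The weights $\varpi_j=\prod_{v\ne j}z_v/(z_v-z_j)$ extrapolate polynomials of degree at most $d$ from these points to zero, and $\varpi_j$ has sign $(-1)^j$. Therefore

$$\sum_j\varpi_j=1,\qquad \sum_j|\varpi_j|=1+2y,\qquad \sum_j\varpi_jz_j^l=0\quad(1\le l\le d).$$

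Let $\mu_0$ and $\mu_1$ put masses $(K_0-s_0)\varpi_j^-/N_1$ and $(K_0-s_0)\varpi_j^+/N_1$, respectively, at $z_j$, and the remaining mass at zero. Their masses away from zero are $s_0/N_1$ and $K_0/N_1$, so both are probability measures. Their moments agree through order $d\ge1$. Every higher moment of either measure is at most the common first moment, which is at most $s_0/N_1$.

Draw the $N_1$ intensities independently from $\mu_0$ or from $\mu_1$, with $x=\sqrt d$. By Chebyshev's inequality, the first prior gives at most $s$ thresholds and the second at least $K$, each except with probability $s^{-1/3}\le C_3^{-1/3}$. Every squared jump is at least $c\lambda^2z_0\psi(\sqrt d)$, which has the order of the second term of (1).

**Step 3: distance between the mixtures.** In one slot, put $\bar{\mathcal L}_j=\int\mathcal L_z\,\mu_j(dz)$. Since $\bar{\mathcal L}_0\ge\mu_0(\{0\})\ge1/2$, Lemma 6 bounds the chi-square divergence in that slot by

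$$2\mathrm E_0(\bar{\mathcal L}_1-\bar{\mathcal L}_0)^2=2\sum_{l>d}\beta_l\Big\{\int z^l\,d(\mu_1-\mu_0)\Big\}^2\le4\Big(\frac{s_0}{N_1}\Big)^2(C\lambda^4)^d .$$

Here we used $G^l/l!\le(eG/d)^l$ and took $\lambda$ small. Since $s^2/N\le e^{2d}$, the sum over slots is at most $C\lambda^4$.

The slots are independent given the design, so the total variation distance is at most $C\lambda^2+o(1)$. Every test therefore has risk at least $1-C\lambda^2-2C_3^{-1/3}-o(1)$. Choose $\lambda$ small and $C_3$ large. ■

### Proof of Theorem 3

Enlarge $a$ slightly, so that Assumption 3 covers $N'\le2n^a$. For $N'=2^v$ there are $v-1$ or fewer values of $k'$, and $\Lambda=v^3$. By (7), the type I error is at most

$$\frac\alpha4\sum_{v\ge2}v^{-2}+o(1)\le\frac\alpha2 .$$

For power, take the powers of two $N'\in[N,2N)$ and $k'\in(k/2,k]$. The alternative for $(N,k)$ is contained in that for $(N',k')$. Let primes denote the quantities of this test. By (7), its type II error is at most $\alpha/2$ if $\kappa\ge C_*\kappa_*'$.

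We have $\nu'/k'\le3\Lambda\sqrt N/k$ and $A'\le3\Lambda A$. Both $A+B$ and $A'+B'$ lie in $[1,C\log N]$. Hence $\kappa_*'^2\le C\Lambda(\log N)^{5/2}\kappa_*^2$, which proves the first claim.

If $k\le N^{1/2-c_1}$, then $A\asymp A'\asymp\log N$, and both rates are of order $\kappa_1$.

If $s\ge\max(k,N^{1/2+c_1})$, then $A'\asymp A\ge\log2$ and $B'\asymp B\asymp\log N$. So the second terms of the two rates have the same order. This order also bounds the first term of $\kappa_*'^2$. Indeed, either $k\le N^{1/2+c_1/2}$, and then $A\asymp\log N$, or $\nu'/k'\le CN^{-c_1/4}$. ■

### Proof of Theorem 4

a) A clean window has $\Gamma_0(\delta_i)\le Cb^{2r}\le\rho/2$, by Lemma 1a) and (2). Consider the event that no clean window is marked and every window with $\Gamma_0(\delta_i)>2\rho$ is marked. By Lemma 4a), applied at each scale, it fails with probability at most

$$\sum_{v\ge1}5\cdot2^ve^{-2v}\frac\alpha{20}+o(1)\le\frac\alpha2 .$$

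On this event, disjoint marked windows contain distinct thresholds, so $\hat s\le s(m)$.

Now let $\ell_j\Delta_j^2\ge C^2n^{-\theta}$ with $C\ge2L$. Since $\Delta_j\le2L$, we have $\ell_j\ge n^{-\theta}$. One of the scales therefore satisfies $1/N\le\ell_j<2/N$.

At this scale, $\Delta_j^2\ge C^2Nn^{-\theta}/2$. On the other hand, $\psi_d=d^{\theta/2}N^\theta n^{-\theta}=O(Nn^{-\theta})$, because $\theta<1$. If $\gamma_j\in I_i$, Lemma 1a) gives $\|\Pi_0\delta_i\|\ge\Delta_j-O(\sqrt{\psi_d})$. For large $C$, window $i$ is thus marked. It lies within $2\ell_j/5$ of $\gamma_j$, so the windows obtained for different $j$ are disjoint.

b) Overwrite the shorter regime adjacent to $\gamma_j$ by the regression function of the other. This removes a threshold and changes $m$ by $\ell_j\Delta_j^2$ in squared norm. If $s(m)=s+1$, every $\ell_j\Delta_j^2$ is therefore at least the squared distance to $\mathcal M_s$. Apply a).

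c) Let $m^0$ alternate between zero and one, with thresholds at $j/(2s)$ for $1\le j\le s$, and vanish for $q\ge1/2$. For $s=0$, let $m^0=0$. Under the alternative, give the slot $[3/4,1)$ intensity one, with $N=4$ and $x=1$. By Lemma 6, the total variation distance is at most $C\lambda^2+o(1)$.

Each alternative has exactly $s+1$ thresholds. The open intervals of radius $1/(8s)$ around the first $s$, and of radius $1/8$ around the last, are disjoint. Any member of $\mathcal M_s$ is constant in $q$ on one of them. Its squared distance from the alternative is consequently at least

$$\tfrac1{16}\min(1/s,\ c\lambda^2n^{-\theta})\ge c\lambda^2n^{-\theta},$$

where $1/0=\infty$. Taking $\lambda$ small completes the proof. ■
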